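# Starvation of Linear Periodic Event-Triggered Control Loops on a Shared Channel: Sharp Rate and Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) loops with output feedback or decentralized sensors can request a channel in bursts. We determine how fast the channel must be for $N$ such loops to share it without a designed scheduler. The loops are linear, have uniformly bounded data, and each has a quadratic stability certificate. Perturbations are bounded by a multiple of the absolute part of the triggering threshold, which may be zero. The channel delivers one packet per sampling period, without latency. Its arbiter may be adversarial, provided that it never idles during a request and respects a fixed order among mutually coupled nodes of a loop. We prove that a packet rate of order $N\log^dN$ keeps all loops globally stable, where $d$ is at most the number of nodes per loop. For every $d$, this order is necessary in the worst case. For every unperturbed one-node loop with a relative threshold, we also find the leading term of the worst-case access delay in the fast-sampling limit. It depends only on the threshold and the observability index, and static priorities attain it.

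## I. Introduction

In networked control systems, several feedback loops often compete for one channel. Event-triggered control (ETC) relieves the channel by sending a measurement only when the previous one has become inaccurate. However, the demand of each loop then depends on its state. A loop that asks too often may starve the others.

For unperturbed state feedback with a relative threshold, Tabuada [2] derives schedulability from a minimum inter-event time. That bound is lost with output feedback or decentralized sensors, because events accumulate where a transmitted signal vanishes [4], [5]. Adding an absolute threshold restores a bound, but one that deteriorates as the initial state grows [4]. In PETC [3], conditions are checked once per sampling period, so events are at least one period apart. When that period is also the slot length of the channel, this guarantee allows one loop to take every slot.

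One remedy is to model the traffic and synthesize a scheduler [6]. Fu and Mazo [1] construct finite traffic models for perturbed output-feedback PETC. Their scheduler must know the region that contains the state, and they leave output-based and local decentralized models for future work. Gleizer and Mazo [7] obtain smaller models for state feedback and solve a timed game on their composition. Other remedies build a dwell time or a token bucket into the trigger [8]–[10], or require a stabilizing protocol [11]. Contention among event-triggered loops has also been analyzed in stochastic settings [12], [13].

In this work we ask what happens when none of these remedies is used. To our knowledge, no worst-case guarantee was available in that case for loops without a minimum inter-event time. We consider $N$ linear loops on a channel with one latency-free packet per period $h$, and prove the following.

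- A rate $1/h$ of order $N\log^dN$ gives global stability under every arbiter that is work-conserving and ordered (Theorem IV.4). The loops must have bounded data, a Lyapunov certificate, and perturbations bounded by a multiple of their absolute threshold.
- This order cannot be lowered for any $d$. For one-node loops, static priorities already require it (Theorem IV.5).
- For any unperturbed one-node loop with relative threshold $\sigma$ and observability index $\nu$, the longest busy period of $N$ copies is $((\nu-1)\kappa(\sigma)+o(1))N\log N$ slots, with an explicit $\kappa$. Here $h\to0$ first and then $N\to\infty$ (Theorem IV.6).
- The ordering requirement is vacuous when the nodes influence each other acyclically. For cycles of any length, it cannot be dropped (Proposition IV.7).

The main step is a local traffic bound that remains valid however long requests are kept waiting. It is an arrival curve in the sense of Cruz [14], whose busy-period argument we then apply.

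Section II gives notation and two elementary lemmas, and Section III states the problem. Section IV constructs the traffic model and presents the results. Section V contains an example and Section VI concludes. All proofs are in the Appendix.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\log$ for the natural logarithm. The forward difference is $\nabla f(k)=f(k+1)-f(k)$. An interval of slots is a set of consecutive integers. A subscript $J$ selects the blocks indexed by a set $J$.

**Lemma II.1.** Let $f:\mathbb Z\to\mathbb R^p$ be a polynomial of degree at most $n$, and let $0<\eta<1$. Every interval of $K$ slots can be split into at most $c(n,p,\eta)\log(2K)$ intervals, on each of which $|f(k)-f(k')|\le\eta|f(k')|$ for all $k,k'$.

**Lemma II.2.** Let $\Lambda\ge2$ be an integer and $Z\subset\mathbb Z$ a finite nonempty set. There is $t\in Z+\frac12$ with the following property. At least $\log|Z|/(2\log(8\Lambda))$ points of $Z$ lie on one side of $t$, at distances from $t$ that differ pairwise by a factor of at least $\Lambda$.

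## III. Problem definition

Time is divided into slots of length $h$. A loop has a state $x\in\mathbb R^n$ and $m$ transmitting nodes. Node $i$ observes the block $u_i$ of $u\in\mathbb R^p$, and $\hat u_i$ is the last value it sent. The dynamics are

$$
\begin{aligned}
x(k+1)&=x(k)+h\big(Ax(k)+B\hat u(k)+w(k)\big),\\
u(k)&=Cx(k)+D\hat u(k-1),
\end{aligned}\tag{1}
$$

where $D$ is strictly block lower triangular. Node $i$ *requests* the channel in slot $k$ if

$$
|u_i(k)-\hat u_i(k-1)|^2>\sigma_i^2\big(|u_i(k)|^2+\varepsilon^2\big),\tag{2}
$$

where $\varepsilon\ge0$. If it is *served*, then $\hat u_i(k)=u_i(k)$. Otherwise $\hat u_i(k)=\hat u_i(k-1)$. The values $x(0)$ and $\hat u(-1)$ are arbitrary.

An exactly sampled linear plant, together with a discretized dynamic controller, has the form (1) with matrices that stay bounded as $h\to0$. The centralized scheme of [1] with a strictly proper controller has $m=1$ and $\varepsilon=0$. Controller feedthrough is represented by $D$, with sensor nodes numbered before actuator nodes.

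**Assumption III.1.** There is $b\ge1$ such that every loop satisfies
$$n,\ p,\ \|A\|,\ \|B\|,\ \|C\|,\ \|D\|\le b,\qquad b^{-1}\le\sigma_i\le1,\qquad |w(k)|\le b\varepsilon .$$
The loops may differ from each other, and their matrices may depend on $h$.

Fix $x$. Start from any $\hat u$ for which no node requests, and apply any finite sequence of refreshes $\hat u_i\leftarrow(Cx+D\hat u)_i$. Let $\mathcal H(x)$ be the set of all results. If $D=0$, this is just the set on which no node requests.

**Assumption III.2.** Every loop has a matrix $P$, with $b^{-1}I\preceq P\preceq bI$, such that
$$2x^{\mathrm T}P(Ax+B\hat u)\le-|x|^2+b\varepsilon^2\qquad\text{for all }x\text{ and all }\hat u\in\mathcal H(x).$$

This is the usual emulation certificate. On $\mathcal H(x)$ one has $|\hat u-(I-D)^{-1}Cx|=O(\max_i\sigma_i)(|x|+\varepsilon)$. The assumption therefore holds, for small thresholds and some $b$, whenever $A+B(I-D)^{-1}C$ is Hurwitz.

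**Definition III.3 (Depth).** Draw an edge $j\to i$ between distinct nodes of a loop if $C_i(\lambda I-A)^{-1}B_j+D_{ij}\not\equiv0$. A *cluster* is a strongly connected component of this graph. The *depth* $d_i\le m$ is the largest number of distinct nodes on a directed walk ending at $i$. We let $d$ be the largest depth over all nodes of all loops.

**Definition III.4 (Arbiter).** An arbiter serves at most one requesting node in each slot, chosen among all $N$ loops by any rule.

- It is *work-conserving* if it serves a node whenever there is a request.
- It is *ordered* if it never serves node $i$ while a node $j<i$ of the same cluster requests.

A slot is *busy* if a node is served in it, and *idle* otherwise. A *busy period* is an interval of busy slots.

No fairness is required. If all clusters are single nodes, every arbiter is ordered. A *static-priority* arbiter serves the first requesting node in a fixed list. It is work-conserving, and it is ordered if the list agrees with the numbering in each cluster. When $D=0$ the numbering is free, so every list is covered.

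**Problem III.5.** Find the channel rate $1/h$ at which $N$ loops are stable under every ordered work-conserving arbiter, and find how long a request may wait.

**Remark III.6.** Some relation between $w$ and $\varepsilon$ is needed. Take $x(k+1)=(1-h)x(k)+hw(k)$, $u=x$, $\sigma=\frac12$ and $\varepsilon=0$. An arbitrarily small summable perturbation produces $x(k)=\alpha(-\frac12)^k$ with $\alpha\neq0$, and this loop can take every slot. This agrees with the one-period lower bound in the innermost regions of [1].

## IV. Construction of the traffic model

In Subsections A and B we consider one loop that satisfies Assumption III.1, under an ordered arbiter. Constants depend only on $b$ unless stated otherwise.

### A. Polynomial approximation

We make two normalizations. First, append the constant $\varepsilon$ as an extra coordinate to each $u_i$ and $\hat u_i$, enlarging $p$ accordingly. Then (2) becomes $|u_i-\hat u_i|>\sigma_i|u_i|$.

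Second, multiply $u_i$ and $\hat u_i$ by $\vartheta^i$, for a small $\vartheta>0$. This preserves the requests and multiplies $D_{ij}$ by $\vartheta^{i-j}$. We may thus assume

$$\|D\|\le\eta:=\frac{\sigma}{100m},\qquad\sigma:=\min_i\sigma_i .$$

A subset $J$ of a cluster is *isolated* on an interval $I$ if no node outside $J$ with an edge into $J$ is served in $I$. For nonempty $J$ we then have, on $I$,

$$u_J(k)=z(k)+D_{JJ}\hat u_J(k-1),\qquad z(k)=C_Jx(k)+\text{constant}.$$

Because of the appended coordinates, $|w(k)|=O(|z(k)|)$.

Call a slot of $I$ *fresh* if the highest-numbered node of $J$ is served in it. No other node of $J$ requests in a fresh slot.

**Lemma IV.1.** There is $\delta>0$ with the following property. Let $J\neq\emptyset$ be isolated on an interval $I$ of at most $\delta/h$ slots. On every interval $I'\subset I$ that starts with a fresh slot,

$$\max_{I'}|\hat u_J|\le4\sqrt m\,\max_{I'}|z|.\tag{3}$$

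Moreover, for each $k_*\in I$ there is one polynomial $f$ of degree at most $n$ such that every such $I'$ containing $k_*$ satisfies

$$\max_{I'}|z-f|\le\eta\max_{I'}|z|.\tag{4}$$

The same polynomial works on all scales around $k_*$, and this limits the oscillation of $z$. Call $[a,a']\subset I$ a *bump* if $a$ and $a'$ are fresh and
$$\max_{[a,a']}|z|>4\max\{|z(a)|,|z(a')|\}.$$

**Lemma IV.2.** In the setting of Lemma IV.1, every family of pairwise disjoint bumps has fewer than $2^{pn+2}$ members.

### B. Local traffic bound

**Theorem IV.3.** Under Assumption III.1 and any ordered arbiter, node $i$ is served at most $c_0\log^{d_i}(2K)$ times in any $K\le\delta/h$ consecutive slots.

The theorem defines a finite traffic model for each node. Its states are the binary service histories of length $\lfloor\delta/h\rfloor$ that obey the bound, and its transitions are shifts. The current state of this model can be read from the channel, so no information about $x$ is needed.

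Stability is not assumed here. Hence perturbations generated by a finite-dimensional linear system, such as sinusoids of any amplitude, can be included in $x$.

### C. Main results

**Theorem IV.4 (Sufficient rate).** There are $c_1,c_2,c_3,\rho>0$, depending only on $b$, with the following property. Let $N$ loops satisfy Assumption III.1, and let

$$1/h\ \ge\ c_1N\log^d(2N).$$

Then, for all initial conditions and every ordered work-conserving arbiter:

1. Every $\lceil c_2N\log^d(2N)\rceil$ consecutive slots include one in which no node of any loop requests.
2. If Assumption III.2 also holds, every loop satisfies
$$|x(k)|\le c_3e^{-\rho kh}\big(|x(0)|+|\hat u(-1)|\big)+c_3\varepsilon .$$

For $\varepsilon=0$, this is global exponential stability.

**Theorem IV.5 (Necessary rate).** For each $d\ge1$ there are $b$ and $c>0$ such that the following holds for all large $N$. For some $h$ with
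$$1/h\ \ge\ cN\log^dN,$$
there are $N$ loops of depth at most $d$, initial conditions, and an ordered work-conserving arbiter for which one loop is never served and diverges. The loops satisfy Assumptions III.1 and III.2 with $\varepsilon=0$ and $w=0$. For $d=1$, the arbiter can be chosen to have static priorities.

For one-node loops, the logarithm is not confined to special examples. Fix any system

$$\dot\xi=A_p\xi+B_p\hat u,\qquad u=C_p\xi,\qquad C_p\ne0,\tag{5}$$

sampled exactly with period $h$, with one node, $\varepsilon=0$ and $0<\sigma<1$. Its *observability index* $\nu$ is the least positive integer such that the rows of $C_pA_p^\nu$ are spanned by those of $C_p,\dots,C_pA_p^{\nu-1}$.

Let $W(N,h)$ be the supremum of the lengths of busy periods of $N$ copies of (5), over all initial conditions and arbiters. Let $W_{\rm sp}(N,h)$ be the same supremum under static priorities. The latter is the time for which a further loop of lowest priority can be kept waiting.

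**Theorem IV.6 (Exact access delay).** Put
$$\kappa(\sigma)=\frac1{\log(1+\sigma)}-\frac1{\log(1-\sigma)} .$$
As $N\to\infty$, both $\limsup_{h\to0}W(N,h)$ and $\liminf_{h\to0}W_{\rm sp}(N,h)$ equal

$$\big((\nu-1)\kappa(\sigma)+o(1)\big)\,N\log N .$$

If $\nu=1$, both equal $N$.

Finally, without the ordering requirement no channel rate is sufficient.

**Proposition IV.7.** For every $m\ge2$ there is an unperturbed loop whose graph is an $m$-cycle, which satisfies Assumptions III.1 and III.2, and which has the following property. For all small $h$, some initial condition and some unordered work-conserving arbiter let it take every slot.

## V. Numerical example

Consider the plant and gain used in [1] and [2], without perturbation:

$$\dot\xi=\begin{bmatrix}0&1\\-2&3\end{bmatrix}\xi+\begin{bmatrix}0\\1\end{bmatrix}v,\qquad v=\begin{bmatrix}1&-4\end{bmatrix}\xi .$$

We take $\sigma=0.1$ and $\varepsilon=0$ in (2), and compare three implementations. In each, the squared gain from $\hat u-u$ to $u$ is at most

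$$17\sup_\omega\frac{1+\omega^2}{1-\omega^2+\omega^4}\le51<\sigma^{-2}.$$

By the bounded real lemma, Assumption III.2 holds for small $h$. Theorems IV.4 and IV.6 give the following values.

| Transmitted signal | Structure | Longest busy period as $h\to0$, in slots |
|---|---|---|
| The whole state | $\nu=1$ | $N$ |
| The scalar $\xi_1-4\xi_2$ | $\nu=2$ | $(\kappa(0.1)+o(1))N\log N$, with $\kappa(0.1)\approx19.98$ |
| $\xi_1$ and $\xi_2$ separately, ordered arbiter | $d=2$ | $O(N\log^2N)$ |

Thus, triggering on the control value instead of the state multiplies the worst-case access delay by about $20\log N$ for large $N$.

## VI. Conclusion

Under Assumptions III.1 and III.2, linear PETC loops can share a channel under any ordered work-conserving arbiter, with no state information and no early triggering. The required rate has worst-case order $N\log^dN$. For unperturbed one-node loops, the observability index and the threshold determine the leading term of the access delay.

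Several questions remain. The constants in Theorem IV.4 grow exponentially with the size of a single loop, and are not intended as design values. For $d\ge2$, the examples in Theorem IV.5 use feedthrough and a periodic timetable. We have not determined the best exponent for $d\ge2$ when $D=0$ or when priorities are static. Transmission latency and packet loss are also not treated.

## Appendix

### Proof of Lemma II.1

Choose $\theta>0$ with $(1+\theta)^n\le1+\eta$. Let $\zeta$ be a complex root of a nonzero component of $f$. Make each integer within distance 1 of $\operatorname{Re}\zeta$ a separate interval, and cut the rest at the points $\operatorname{Re}\zeta\pm(1+\theta)^j$, $j\ge0$. Only $O(\log(2K)/\theta)$ cuts fall in the given interval. On each part, $|k-k'|\le\theta|k'-\zeta|$.

Take the common refinement over all roots. By factorization, each component satisfies $|f_i(k)-f_i(k')|\le((1+\theta)^n-1)|f_i(k')|$ on each part. ∎

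### Proof of Lemma II.2

Put $Z_0=Z$. While $Z_s$ has diameter $\ell_s>0$, divide its convex hull into $8\Lambda$ equal parts, and let $Z_{s+1}$ consist of the points in a fullest part. This ends at a single point $z$ after at least $\log|Z|/\log(8\Lambda)$ steps. Put $t=z+\frac12$.

One extreme point of $Z_s$ is at a distance between $\ell_s/2$ and $\ell_s$ from $z$. Its distance from $t$ is then between $\ell_s/4$ and $3\ell_s/2$. Since $\ell_{s+1}\le\ell_s/(8\Lambda)$, these distances differ by factors of at least $\Lambda$. At least half of the points lie on one side of $t$. ∎

### Proof of Lemma IV.1

Let $i\in J$. If slot $k$ is fresh, or if $i$ is served in it, triangularity of $D$ gives

$$u_i(k)=z_i(k)+(D_{JJ}\hat u_J(k))_i,\qquad|\hat u_i(k)|\le2|u_i(k)|.\tag{6}$$

Every value of $\hat u_i$ on $I'$ occurs at such a slot of $I'$. Hence
$$\max_{I'}|\hat u_J|\le2\sqrt m\,\Big(\max_{I'}|z|+\eta\max_{I'}|\hat u_J|\Big),$$
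which gives (3).

Write $\det(\lambda I-A)=\lambda^n+\sum_{l=1}^na_l\lambda^{n-l}$ and $\operatorname{adj}(\lambda I-A)=\sum_{l=1}^nF_l\lambda^{n-l}$. Applying $\operatorname{adj}(\nabla-hA)$ to $(\nabla-hA)x=h(B\hat u+w)$ yields

$$\nabla^nx=\sum_{l=1}^nh^l\nabla^{n-l}\big(F_l(B\hat u+w)-a_lx\big).$$

For each $j\notin J$, either $\hat u_j$ is constant on $I$, or $C_JF_lB_j=0$ for all $l$. Applying $\nabla C_J$ therefore gives, wherever the differences stay inside $I$,

$$\nabla^{n+1}z=\sum_{l=1}^nh^l\nabla^{n+1-l}\phi_l,\qquad\phi_l:=C_JF_l(B_J\hat u_J+w)-a_lz .$$

Let $\Sigma\phi$ be the sequence on $I$ with $\nabla\Sigma\phi=\phi$ and $(\Sigma\phi)(k_*)=0$. Define
$$f=z-\sum_{l=1}^nh^l\Sigma^l\phi_l .$$
Then $\nabla^{n+1}f=0$, so $f$ agrees on $I$ with a polynomial of degree at most $n$.

If $k_*\in I'$, then $\max_{I'}|h\Sigma\phi|\le\delta\max_{I'}|\phi|$. By (3) and $|w|=O(|z|)$, we also have $\max_{I'}|\phi_l|=O(\max_{I'}|z|)$. Thus (4) holds when $\delta$ is small enough. ∎

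### Proof of Lemma IV.2

Suppose there are $2^{S+1}-1$ disjoint bumps, and let $I_0$ be their convex hull. Note that the convex hull of a family of bumps is itself a bump.

Suppose $I_s$ is the hull of $2^{S+1-s}-1$ of the bumps, with $s<S$. Let $H_s=\max_{I_s}|z|$ be attained at $\beta_s$. At most one of these bumps contains $\beta_s$, so $2^{S-s}-1$ of them lie on one side of it. Let $I_{s+1}$ be their hull.

Choose $k_*\in I_S$ and take $f$ from Lemma IV.1. For every $s$, we have $|z-f|\le H_s/8$ on $I_s$.

For $s<S$, the point $\beta_s$ lies between an endpoint of $I_s$ and the nearer endpoint of $I_{s+1}$. At these two points, $|z|<H_s/4$ and so $|f|<3H_s/8$. On the other hand, $|f(\beta_s)|\ge7H_s/8$. If all components of $f$ were monotone between the two points, we would have $|f(\beta_s)|<6H_s/8$. So some nonconstant component has a critical point strictly between them.

These $S$ open intervals are disjoint, and hence $S\le pn$. ∎

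### Proof of Theorem IV.3

Put $L=\log(2K)$. We first prove the following claim by induction on $|J|$.

*Claim.* If $J$ is isolated on an interval $I$ of at most $K$ slots, then its nodes are served $O(L^{|J|})$ times in $I$.

The empty set is trivial, so let $J\ne\emptyset$.

*Removing bumps.* Repeatedly select the right endpoint of a remaining bump that ends first, and discard all bumps containing that slot. The bumps used for the selections are disjoint. By Lemma IV.2, deleting $O(1)$ slots therefore leaves $O(1)$ intervals that contain no bump.

Consider one such interval that has a fresh slot. Let $k_*$ minimize $|z|$ among its fresh slots, and take $f$ from Lemma IV.1. If $k$ is another of its fresh slots, then $|z|\le4|z(k)|$ between $k_*$ and $k$. Thus

$$|z-f|\le4\eta|z(k)|\quad\text{between }k_*\text{ and }k.\tag{7}$$

Split the interval into $O(L)$ cells by applying Lemma II.1 to $f$. An interval without a fresh slot is kept as one cell.

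*Finding a quiet node.* Suppose a cell has first and last fresh slots $a\le a'$. Let $M=\max\{|z(a)|,|z(a')|\}$ be attained at $k'\in\{a,a'\}$. By (7), $|z-f|\le4\eta M$ on $[a,a']$. Hence, on $[a,a']$,

$$|z(k)-z(k')|\le8\eta M+\eta(1+4\eta)M\le10\eta M .$$

By (3), $|\hat u_J|\le8\sqrt m\,M$ there.

Choose $j\in J$ with $|z_j(k')|\ge M/\sqrt m$. By (6), every value sent by $j$ in $[a,a']$ is within $18\sqrt m\,\eta M$ of $z_j(k')$. Two successive such values $v,v'$ would satisfy

$$|v'-v|\le0.36\,\sigma M/\sqrt m\le\sigma|v'|,$$

contrary to the request rule. So $j$ is served at most once in $[a,a']$. In the rest of the cell, the highest-numbered node of $J$ is not served.

After removing at most one slot, every cell thus splits into at most four intervals. On each of them some node of $J$ is never served, so the other nodes of $J$ form an isolated set. The induction hypothesis gives $O(L^{|J|-1})$ services per cell. This proves the claim.

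*Passing between clusters.* Let $J$ be the cluster of node $i$, and let $U$ be the set of nodes outside $J$ with an edge into $J$. For $j\in U$, a walk ending at $j$ avoids $J$. It can be continued through all of $J$ and end at $i$. Hence $d_j+|J|\le d_i$.

By induction along the acyclic graph of clusters, the nodes of $U$ are served $O(L^{d_i-|J|})$ times. Deleting those slots leaves $O(L^{d_i-|J|})$ intervals on which $J$ is isolated. The claim gives $O(L^{d_i})$ services in total. ∎

### Proof of Theorem IV.4

By Theorem IV.3, a busy period of $K\le\delta/h$ slots satisfies $K=O(N\log^d(2K))$. For $c_2$ large enough, this fails at
$$K_N=\lceil c_2N\log^d(2N)\rceil .$$
Taking $c_1$ large makes $K_Nh$ as small as we wish, and in particular at most $\delta$. Every $K_N$ consecutive slots then contain an idle slot. Since the arbiter is work-conserving, no node requests in that slot. This proves part 1.

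For part 2, fix a loop, in its original coordinates, and two consecutive idle slots $a<a'$. Put
$$\tau=(a'-a)h\le K_Nh,\qquad R=|x(a)|+\varepsilon,\qquad\mu=\max_{a\le k\le a'}|x(k)-x(a)| .$$

Repeat the services of slots $a,\dots,k$ with the state frozen at $x(a)$. This produces $\hat u^\circ(k)\in\mathcal H(x(a))$. Since $D$ is strictly triangular, induction on the node number gives
$$\hat u^\circ(k)=O(R),\qquad\hat u(k)-\hat u^\circ(k)=O(\mu),$$
whatever the number of services. From (1), $\mu=O(\tau(R+\mu))$, and so $\mu=O(\tau R)$. Therefore

$$x(a')-x(a)=h\sum_{k=a}^{a'-1}\big(Ax(a)+B\hat u^\circ(k)+w(k)\big)+O(\tau^2R).$$

Let $V(x)=x^{\mathrm T}Px$. For $K_Nh$ small enough, Assumption III.2 gives

$$
\begin{aligned}
V(x(a'))-V(x(a))&\le-\tau|x(a)|^2+O(\tau\varepsilon R)+O(\tau^2R^2)\\
&\le-\frac{\tau}{2b}V(x(a))+O(\tau\varepsilon^2).
\end{aligned}
$$

Iterating gives exponential decay, up to $O(\varepsilon)$, along the idle slots. The bound on $\mu$ covers the slots between them.

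The first idle slot occurs within $K_N$ slots. Until then, triangularity gives $|\hat u|=O(|\hat u(-1)|+\max|x|)$, and hence $|x|=O(|x(0)|+|\hat u(-1)|+\varepsilon)$. This completes the estimate. ∎

### Proof of Theorem IV.5

The loop that will diverge is
$$x(k+1)=x(k)+h\big(x(k)-4\hat u(k)\big),\qquad u=x,\qquad\sigma=\tfrac12 .$$
It satisfies Assumption III.2 with $P=1$. It diverges from $x(0)=1$, $\hat u(-1)=0$ if it is never served.

Let $T$ be a large power of two, and let $h=1/T$. We show that $O(T/\log^dT)$ other loops can fill every slot. For a given $N$, one can then choose $T$ of order $N\log^dN$ and add loops at rest.

Each of the other loops samples the oscillator
$$\dot\xi=\begin{bmatrix}-1&\pi\\-\pi&-1\end{bmatrix}\xi,\qquad y=\xi_1 .$$
It has $B=0$ and $d$ scalar nodes,
$$u_i=y-\hat u_1-\dots-\hat u_{i-1},\qquad\sigma_i=\tfrac12 .$$
Assumption III.2 holds with $P=I$. The graph is acyclic and has depth $d$, so every arbiter is ordered.

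The trajectory $y(k)=e^{-kh}\sin(\pi kh)$ satisfies

$$y(k+T)=-e^{-1}y(k),\qquad2h\le\nabla y(k)\le4h\quad\text{for }0\le k\le T/10-1.\tag{8}$$

*A timetable for general $d$.* Put $S=\lfloor(\log_{16}T)/(2d)\rfloor\ge2$. Let $g$ be the largest power of two not exceeding $S^d$. Then $g$ divides $T$ and has order $\log^dT$. Set
$$\ell_{r,j}=g\,16^{(d-r)S+j}.$$

List the words $\omega=(j_1,\dots,j_r)$, with $1\le r\le d$ and letters in $\{1,\dots,S\}$, lexicographically, each word before its extensions. Keep the first $g$ words. Let $\omega^-$ be $\omega$ without its last letter. Define $t(\emptyset)=0$ and
$$t(\omega)=t(\omega^-)+\ell_{r,j_r}+o_\omega .$$
Here $o_\omega\in\{0,\dots,g-1\}$ is chosen so that the $i$-th word has $t(\omega)\equiv i\pmod g$.

Each increment is less than $2\ell_{r,j_r}$, and extending $\omega$ adds at most $\ell_{r,1}/4$ in total. Hence $t$ increases along the list, and $t\le3g\sqrt T\le T/10$.

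For each word $\omega$ of length $r$, serve node $r$ in the slots $t(\omega)+T\mathbb Z$. We check that it requests in these slots. At time $t(\omega)$ we have $\hat u_1+\dots+\hat u_{r-1}=y(t(\omega^-))$. So, by (8),
$$u_r=y(t(\omega))-y(t(\omega^-))\in[2h\ell_{r,j_r},\,8h\ell_{r,j_r}].$$

There are two possibilities for the previous value sent by node $r$.

- It belongs to the previous period, and has the opposite sign.
- It belongs to a word whose last letter is $j_r-1$, or $S$ when $j_r=1$. It then differs from $u_r$ by a factor of at least 4.

In both cases node $r$ requests. By (8), the same holds in every period.

Now take $T/g$ copies, shifted in time by $0,g,\dots,T-g$. Their service slots partition $\mathbb Z$. Restricting these trajectories to $k\ge0$ gives the initial conditions and the arbiter.

*Static priorities for $d=1$.* Add loops one at a time, each with lower priority than the earlier ones. Suppose the slots still free form a nonempty $T$-periodic set with $F$ residues.

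Give the next loop an output whose zeros are at $t+T\mathbb Z$, for a half-integer $t$. After each zero its held value has the wrong sign, so it takes the first free slot. With the corresponding initial held value, its service pattern is $T$-periodic. It removes at least one residue.

Some interval of at most $T/20$ slots contains at least $F/40$ free slots. Choose $t$ by applying Lemma II.2 to them with $\Lambda=8$. On this interval, $|y(k)|/|k-t|$ varies by a factor less than 2. The values of $|y|$ at the selected slots therefore differ by factors greater than 3.

After any free slot, $\hat u/y\in[\frac12,\frac32]$. So no two selected slots share a held value. As long as $F\ge\sqrt T$, the loop thus removes at least $c'\log T$ residues, for an absolute $c'>0$. After $O(T/\log T)+\sqrt T$ loops, no slot is free. ∎

### Proof of Theorem IV.6

Put $q=\nu-1$. Constants may now depend on (5) and $\sigma$. Those in terms $O(h)$ may also depend on the window length $K$.

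*Upper bound: passage to a polynomial.* Fix $K$. Suppose that, along a sequence $h\to0$, one copy is served $M>\nu$ times within $K$ slots. After translating and passing to a subsequence, the service slots $0=k_1<\dots<k_M<K$ are fixed. Normalize so that $\max_{0\le k\le k_M}|u(k)|=1$. The held values are then bounded by 1, so
$$u(k)=Y(k)+O(h),\qquad Y(s)=C_pe^{A_phs}\xi(0).$$

By the definition of $\nu$, there are fixed matrices $G_j$ with $Y^{(\nu)}=\sum_{j<\nu}h^{\nu-j}G_jY^{(j)}$. Let $f_h$ be the Taylor polynomial of $Y$ at 0 of degree $q$, and let $\|f_h\|$ be the norm of its coefficients. Gronwall's inequality gives $Y-f_h=O(h)\|f_h\|$ on $[0,K]$. Interpolation at $0,\dots,q$ then shows that $\|f_h\|$ is bounded.

A subsequence therefore converges to a nonzero polynomial $f$ of degree at most $q$, which satisfies

$$|f(k_{j+1})-f(k_j)|\ge\sigma|f(k_{j+1})|\qquad(1\le j<M).\tag{9}$$

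If $q=0$ this is impossible. Each copy is then served at most once in $N+1$ slots when $h$ is small, so $W\le N$. Starting all copies with nonzero output and zero held value gives $W_{\rm sp}\ge N$. From now on, let $q\ge1$.

*Upper bound: counting.* Since $|f|^2$ is a nonnegative real polynomial,
$$r(s):=|f(s)|=\alpha\prod_l|s-\zeta_l|,$$
with $\alpha>0$ and at most $q$ complex numbers $\zeta_l$.

Discard the at most $3q$ intervals $[k_j,k_{j+1}]$ that come closer than 1 to some $\operatorname{Re}\zeta_l$. On the others, the total increase of $\log r$ is at most $q\log K$, and so is its total decrease.

The total variation of $f/r$ is bounded independently of $f$ and $K$, because the square of each of its components is a rational function of bounded degree. Given $0<\theta<\sigma$, discard also the $O(1/\theta)$ intervals across which $f/r$ changes by more than $\theta$.

On each remaining interval, (9) gives $|r(k_{j+1})-r(k_j)|\ge(\sigma-\theta)r(k_{j+1})$. So $\log r$ either increases by at least $-\log(1-\sigma+\theta)$ or decreases by at least $\log(1+\sigma-\theta)$. Consequently,
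$$M\le q\,\kappa(\sigma-\theta)\log K+O(1/\theta).$$

With $\theta=(\log K)^{-1/2}$, this reads $M\le(q\kappa(\sigma)+o(1))\log K$. For any $\gamma>0$ and large $N$, the $N$ copies therefore cannot fill $\lceil(q\kappa(\sigma)+\gamma)N\log N\rceil$ consecutive slots when $h$ is small.

*Lower bound: available outputs.* Fix a large $K$, and put $L=\log K$. By minimality of $\nu$, there is $\xi_*$ with $C_pA_p^j\xi_*=0$ for $j<q$ and $v:=C_pA_p^q\xi_*/q!\ne0$.

For a half-integer $t\in[0,K]$, start a copy at $\xi(0)=h^{-q}e^{-A_pht}\xi_*$, with $\hat u(-1)=0$. For every service pattern,

$$u(k)=(k-t)^qv+O(h),\qquad0\le k<K.\tag{10}$$

Indeed, the free response has this form, and the forced response is $O(h)\max|u|$.

Add such copies in decreasing order of priority. Let $Z\subset\{0,\dots,K-1\}$ be the set of slots still free. A new copy is served in exactly those slots of $Z$ in which it requests, and it does not affect earlier copies.

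*Lower bound: many free slots.* Suppose $|Z|\ge K/\sqrt L$, and put $\theta=L^{-1/2}$. For $t\in Z+\frac12$, consider consecutive points of $Z$ on the same side of $t$. Call the absolute change of $\log|k-t|$ between them a *jump*. Let $E(t)$ be the sum of the jumps larger than $\theta$, plus the logarithm of the length of the gap of $Z$ that contains $t$, if there is one.

We average over $t$, as in the classical estimate of the Marcinkiewicz integral [15, Ch. I]. A gap of length $\ell$ at distance $s$ from $t$ gives the jump $\log(1+\ell/s)\le\sqrt{\ell/s}$. This jump exceeds $\theta$ only if $s<\ell/\theta$. Summing over half-integers $s$, the gap contributes $O(\ell/\sqrt\theta)$. Hence
$$\sum_tE(t)=O(K/\sqrt\theta).$$

Some $t$ in the middle third of $Z+\frac12$ therefore has $E(t)=O(L^{3/4})$. Use this $t$ in (10). Both extreme points of $Z$ are at distance $K^{1-o(1)}$ from it.

Along the points of $Z$ to the right of $t$, $\log|u|$ increases by at least $qL-o(L)$. Divide these points into runs, starting a new run at each service.

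- In a run that starts with a service, $\log|u|$ increases by at most $-\log(1-\sigma)$.
- In a possible initial run without a service, it increases by $O(1)$.
- Between runs, it increases by $q$ times a jump, up to $O(h)$.

If there are $M_+$ services to the right of $t$, then for small $h$
$$qL-o(L)\le M_+\big(-\log(1-\sigma)+q\theta\big)+qE(t)+O(1).$$

To the left of $t$, $|u|$ decreases, and the same argument applies with $\log(1+\sigma)$ in place of $-\log(1-\sigma)$. In total, the copy takes at least $(q\kappa(\sigma)-o(1))L$ free slots.

*Lower bound: few free slots.* Suppose $\sqrt K\le|Z|<K/\sqrt L$. Choose $t$ by Lemma II.2, with $\Lambda>(1+\sigma)/(1-\sigma)$. After each free slot, $|\hat u|/|u|\in[1-\sigma,1+\sigma]$. By (10), no two selected slots share a held value. So the copy takes at least $c'L$ slots, for some $c'>0$.

If $0<|Z|<\sqrt K$, any copy of the form (10) takes at least the first free slot.

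For small $h$, all $K$ slots are therefore filled by at most

$$\frac{K}{(q\kappa(\sigma)-o(1))L}+O\!\left(\frac K{L^{3/2}}\right)+\sqrt K=\frac{(1+o(1))K}{q\kappa(\sigma)\log K}$$

copies. Adding copies at rest and solving for $K$ in terms of $N$ gives the lower bound. Since $W_{\rm sp}\le W$, the theorem follows. ∎

### Proof of Proposition IV.7

With indices modulo $m$, take
$$x_i(k+1)=(1-h)x_i(k)+\tfrac h4\hat u_{i-1}(k),\qquad u_i=x_i,\qquad\sigma_i=\tfrac12,\qquad\varepsilon=0 .$$
Assumption III.2 holds with $P=I$.

Serve node $k\bmod m$ in slot $k$, and let $v_k$ be the value sent. The dynamics between successive services of a node reduce to

$$v_k=(1-h)^mv_{k-m}+\tfrac h4\big(v_{k-1}+s\,v_{k-1-m}\big),\qquad s=\sum_{j=1}^{m-1}(1-h)^j .$$

The sequence $v_k=\lambda^k$ solves this recursion if
$$\lambda^{m+1}-\tfrac h4\lambda^m-(1-h)^m\lambda-\tfrac{hs}4=0 .$$

For small $h$, the left side is negative at $0$ and positive at $-mh$. So there is a root $\lambda\in(-mh,0)$. Along the corresponding trajectory,
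$$|v_k-v_{k-m}|=|1-\lambda^{-m}|\,|v_k|>\tfrac12|v_k| .$$
Thus the scheduled node requests in every slot. ∎
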